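# Identification of treatment and testing strategies when tests have no direct effect

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a diagnostic test has no direct effect on health, a database can be used to evaluate testing and treatment regimes that none of its subjects followed. We determine exactly which ones, for discrete data, under sequential randomization and with no model for the disease process. The positivity condition proposed for this purpose by Robins, Orellana and Rotnitzky is neither sufficient nor necessary. The correct condition is that a linear system be solvable, and the solution may have to give some subjects negative weight.

Our main result is a dichotomy, governed by how much of the testing history determines what physicians never do. If only the date and result of the latest test matter, we solve the system in closed form. For a target regime with finitely many memory states, solvability can then be checked in polynomial time for each history of treatments and always observed covariates. If the date of the preceding test can also matter, then for practices described by finite automata, deciding identification is PSPACE-complete, identification at every length of follow-up is undecidable, and an identified mean can require a sample size doubly exponential in the length of follow-up.

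KEY WORDS: dynamic regime; no direct effect; positivity; signed weights; undecidability

## 1. INTRODUCTION

This paper asks which strategies can be evaluated from a database whose physicians never do certain things. As an example, suppose that the care of HIV-infected subjects obeys the following rules:

- A CD4 count of 350 or more is never repeated within 12 weeks.
- A count below 350 may be repeated at any time.
- Antiretroviral therapy may be started or deferred in any week.

We wish to evaluate the regime 'measure CD4 every 4 weeks and start therapy at the first count below 350'. Nobody in the database has two normal counts 4 weeks apart, so it seems that the regime cannot be evaluated without a model. We shall see that it can.

The key assumption is that a test affects health only through the treatments chosen in light of its result. Robins *et al.* [1] introduced this no direct effect (NDE) assumption. They observed that it allows a subject who had extra tests to stand in for one who followed the target regime. Their Theorem A.1 asserts identification under a condition called Assumption I. Roughly, every subject must have some chance of receiving the target's treatments together with at least the target's tests.

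The idea was applied by Caniglia *et al.* [2] and developed by Neugebauer *et al.* [3] and Kreif *et al.* [4]. Liu *et al.* [5] obtained efficient estimators when all testing and treatment probabilities are bounded away from zero. In a prediction setting, von Kleist *et al.* [6] used NDE to weaken the usual positivity requirements. These papers give sufficient conditions, under which the tests ordered by the target can occur together in the database. We have found no necessary and sufficient condition in this literature.

In Section 2, we show by example that Assumption I is neither sufficient nor necessary. The examples do not bear on the later papers, which state their own positivity conditions. In Section 3, we give the exact condition. It is a version of the estimability criterion for linear models, but it involves exponentially many equations. The real question is whether it can be reduced to something that one can check.

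In Section 4, we show that it can whenever the prohibitions depend on the testing history only through the date and result of the last test. We obtain closed-form weights, a complete algorithm, and a corrected version of the theorem of [1]. In Section 5, we show that remembering one further date allows identification to encode arbitrary computation. The proofs for that section are in Appendix A.

## 2. THREE SMALL EXAMPLES

In this section a result is 0 (normal) or 1 (low), and $*$ marks a week without a test. Thus the record $1*$ denotes a low result in week 1 and no test in week 2. We write $Y_0$ for the outcome without treatment.

*Example 1: biased weights.* There is one week. A random half of the subjects are tested, and a subject is treated if and only if a low result is seen. The target neither tests nor treats. The untested subjects follow the target, so Assumption I holds and $E[Y_0]$ is identified. However, estimator (30) of [1] gives weight 1 to every untreated subject, and so converges to $E[Y_0]-\tfrac12E[Y_0\,1(\text{low})]$. An extra test cannot be ignored when one of its results forces treatment.

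*Example 2: Assumption I without identification.* There are two weeks, and in each a fair coin decides whether to test. Treatment is then withheld with probability $1/2$ if the record is $0*$, $*0$ or $11$, and is always given otherwise. The target again neither tests nor treats. Each pair $x$ of underlying results agrees with one of the three records, so Assumption I holds.

Let the four pairs be equally likely, and let $Y_0$ be binary with $E[Y_0\mid x]=\tfrac12+\epsilon\nu(x)$, where

$$\nu(00)=-1,\qquad \nu(01)=\nu(10)=1,\qquad \nu(11)=0$$

For each of the three records, $\nu$ sums to zero over the pairs that agree with it. The law of the observed data is therefore the same for all $|\epsilon|\le 1/2$. Yet $E[Y_0]=\tfrac12+\epsilon/4$. Hence the identification claim in Theorem A.1 of [1] is false as stated, and no other choice of weights can restore it.

*Example 3: identification without Assumption I.* There are two weeks. The only prohibition is that a normal result is never followed by a second test. The target tests weekly and starts treatment at the first low result. The records $00$ and $01$ never occur, so Assumption I fails. However, if $1_r$ indicates that the underlying results agree with the record $r$, then

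$$1_{00}=1_{*0}-1_{10},\qquad 1_{01}=1_{*1}-1_{11}$$

The outcomes of the two missing groups can thus be recovered by subtraction.

## 3. A FORMALIZATION

### 3.1. The data

Follow-up lasts $K$ weeks. In week $k$, the physician first decides whether to test. He or she then sees a covariate $Z(k)$ and, if a test was ordered, a result $I(k)$. Finally, a treatment $A(k)$ is chosen. Results lie in a set $\Sigma$ with $m\ge2$ elements, and the sets of possible treatment and covariate histories are finite. A binary outcome $Y$ is observed for everyone at the end. Overbars denote histories.

We call $U=(\bar A,\bar Z)$ the subject's *course*. The *record* $R\in(\Sigma\cup\{*\})^K$ has entry $I(k)$ in tested weeks and $*$ in the others. We observe $n$ independent copies of $(U,R,Y)$.

For $x\in\Sigma^K$, let $1_r(x)$ be 1 if $x$ agrees with $r$ in all tested weeks and 0 otherwise. For functions on $\Sigma^K$, write $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$.

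### 3.2. Regimes and counterfactuals

A regime $G$ specifies the probability of each testing and treatment decision given the observed past. Let $g(u,r)$ be the product of these probabilities along the history $(u,r)$. We denote the target by $G$. The regime that generated the database is $G_0$, which we call the *practice*. We make the following assumptions for both.

*Consistency and NDE assumption*: There are counterfactuals $(\bar Z_{\bar a},\bar I_{\bar a},Y_{\bar a})$, indexed by treatment history alone, that equal the actual values when $\bar A=\bar a$. Values in week $k$ depend only on earlier treatments.

*Sequential randomization assumption*: Each decision is independent of the counterfactuals given the observed past.

The law $P$ of the counterfactuals is the same under both regimes and is otherwise unrestricted. For $u=(\bar a,\bar z)$, define

$$p_u(x)=P(\bar Z_{\bar a}=\bar z,\ \bar I_{\bar a}=x),\qquad \mu_u(x)=P(\bar Z_{\bar a}=\bar z,\ \bar I_{\bar a}=x,\ Y_{\bar a}=1)$$

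We call $P$ *regular* if $0<\mu_u(x)<p_u(x)$ for all $u$ and $x$. Conditioning on the counterfactuals gives, for any regime,

$$\mathrm{pr}_G(U=u,R=r)=g(u,r)\langle p_u,1_r\rangle,\qquad \mathrm{pr}_G(U=u,R=r,Y=1)=g(u,r)\langle\mu_u,1_r\rangle\tag{1}$$

The mean outcome under the target is therefore

$$\Psi=\sum_u\langle\mu_u,\gamma_u\rangle,\qquad\text{where }\gamma_u=\sum_r g(u,r)1_r\tag{2}$$

Here $\gamma_u(x)\in[0,1]$ is the probability that the target gives treatments $\bar a$ when the covariates are $\bar z$ and the underlying results are $x$.

A record $r$ is *admissible* for $u$ if $g_0(u,r)>0$. Let $\mathcal R_u$ be the set of such records. At a regular law, these sets describe the support of the observed data, and Assumption I of [1], in its general form (A1), reads as follows.

*Assumption I*: Whenever $g(u,r)>0$ and $1_r(x)=1$, some $r'\in\mathcal R_u$ has $1_{r'}(x)=1$ and has a test in every week in which $r$ does.

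### 3.3. A necessary and sufficient condition

For given $G_0$, we say that $\Psi$ is identified at $P$ if it takes the same value at all laws that produce the same distribution of $(U,R,Y)$ as $P$.

**Theorem 3.1**
The following are equivalent:

(a) $\Psi$ is identified at every law.

(b) $\Psi$ is identified at some regular law.

(c) There are real numbers $w(u,r)$ such that, for every course $u$,

$$\gamma_u=\sum_{r\in\mathcal R_u}w(u,r)1_r\tag{3}$$

Moreover, the weight $W=w(U,R)/g_0(U,R)$ satisfies $E[WY]=\Psi$ at all laws if and only if $w$ solves (3). If (3) is solvable, it has a solution with $|w|\le d^{d/2}$, where $d=m^K$.

*Proof*
By (1), $E[WY]=\sum_u\langle\mu_u,\sum_{r\in\mathcal R_u}w(u,r)1_r\rangle$. Thus (3) implies $E[WY]=\Psi$, and (c) implies (a). Clearly (a) implies (b).

At a regular law, the $\mu_u$ can be perturbed in any direction with the $p_u$ held fixed. To do so, keep the law of the counterfactual covariates and results, and redraw each $Y_{\bar a}$ with the new conditional mean $\mu_u/p_u$. This shows that unbiasedness at all laws forces (3).

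If (3) has no solution for some $u$, there is a $\nu$ orthogonal to all $1_r$, $r\in\mathcal R_u$, with $\langle\nu,\gamma_u\rangle\ne0$. Replacing $\mu_u$ by $\mu_u+\epsilon\nu$ changes (2) but not the observed law. Hence (b) implies (c).

For the last claim, reduce (3) to a nonsingular square subsystem of order at most $d$ and apply Cramer's rule. The denominator is a nonzero integer. Each numerator is at most $d^{d/2}$ in absolute value, by Hadamard's inequality. □

From now on, 'identified' refers to these equivalent conditions. The same weights apply to any cost that is a function of $U$.

*Remark*
When $\gamma_u\equiv1$, the nonnegative solutions of (3) are coarsening at random mechanisms. Gill and Grünwald [7] studied their geometry and showed that describing one can require integers exponentially large in the size of the sample space. Theorem 5.1(c) exhibits a related growth for signed solutions.

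## 4. PRACTICES RESTRICTED BY THE LAST TEST

### 4.1. Attainable records

Many clinical rules, such as minimum and maximum intervals between tests or mandatory treatment after a given result, satisfy the following assumption.

*Last test (LT) assumption*: Whether a decision has probability zero under $G_0$ depends on the record so far only through the date and result of the most recent test.

The prohibitions may also depend on the week and on all past treatments and covariates. The nonzero probabilities may depend on the whole observed past.

Fix a course $u$, which we now omit from the notation. List the tests of a record as *nodes* $(k_1,i_1),\dots,(k_s,i_s)$, each a date and a result. Add an initial node with $k_0=0$ and a dummy result, and put $k_{s+1}=K+1$. Under LT, whether the decisions between two tests are possible depends only on the earlier node and the later date. Hence there are sets $\Gamma(k,i)\subseteq\{k+1,\dots,K+1\}$ such that

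$$r\text{ is admissible}\iff k_{j+1}\in\Gamma(k_j,i_j)\quad\text{for }j=0,\dots,s$$

For each $l\in\{1,\dots,K+1\}$, define a set $S_l\subseteq\{1,\dots,l\}$ by backward recursion, starting with $l\in S_l$. For $k<l$, we say that the node $(k,i)$ *leads to* $l$ if $\Gamma(k,i)\cap S_l\ne\emptyset$. For $1\le k<l$, we put $k$ in $S_l$ if $(k,i)$ leads to $l$ for every $i\in\Sigma$.

Thus a physician who tests at a date in $S_l$ can be sure of reaching date $l$ without leaving the course $u$, whatever the intervening results. This is the usual backward induction for a reachability game, and is similar in spirit to the positivity conditions of [6].

A record $r$ is *attainable* if $(k_j,i_j)$ leads to $k_{j+1}$ for $j=0,\dots,s$. For such a record, we construct a set $\mathcal P(r)$ of admissible records. Starting from the $j$th node, repeatedly move to the latest date in $\Gamma\cap S_{k_{j+1}}$ until $k_{j+1}$ is reached, branching over all $m$ results at each intermediate date. Do this for every $j$. Each $x$ that agrees with $r$ agrees with exactly one of the resulting records, so

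$$1_r=\sum_{r'\in\mathcal P(r)}1_{r'}\tag{4}$$

### 4.2. A closed-form solution

Equation (4) accounts for what can be obtained by ignoring tests. To account for subtraction as well, we choose a basis adapted to the practice.

For $1\le k<l\le K+1$, choose a *reference result* $o(k,l)$ such that $(k,o(k,l))$ does not lead to $l$. If there is no such result, choose $o(k,l)$ arbitrarily. The choice ensures that

$$(k,o(k,l))\text{ leads to }l\quad\Longrightarrow\quad k\in S_l\tag{5}$$

Given a record $r$ and a week $k\ge0$, let $l_k$ be the first test date of $r$ after $k$, or $K+1$ if there is none. Write $o_k=o(k,l_k)$ for $k\ge1$. We call $r$ *basic* if $r_k\ne o_k$ in every tested week. With $\delta_i$ the indicator of the result $i$, define

$$\nu_r(x)=\prod_{k:\,r_k=*}\delta_{o_k}(x_k)\prod_{k:\,r_k\ne *}\{\delta_{r_k}(x_k)-\delta_{o_k}(x_k)\}$$

Thus $\langle\nu_r,f\rangle$ is an interaction contrast whose reference level in each week depends on the date of the next test. Expansions with varying reference levels are familiar in switching theory [8]. What matters here is the choice (5), which yields part (b) of the following theorem.

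**Theorem 4.1**
Suppose LT holds, and fix a course $u$.

(a) Every function $f$ on $\Sigma^K$ has a unique expansion in the indicators of basic records, namely $f=\sum_{r\text{ basic}}\langle\nu_r,f\rangle1_r$.

(b) The indicators of the records that are both basic and attainable form a basis for the span of $\{1_r:r\in\mathcal R_u\}$.

Consequently, (3) is solvable for $u$ if and only if $\langle\nu_r,\gamma_u\rangle=0$ for every basic record that is not attainable. In that case, a solution is

$$w(u,r')=\sum_{\substack{r\text{ basic and attainable}\\ r'\in\mathcal P(r)}}\langle\nu_r,\gamma_u\rangle\tag{6}$$

*Proof*
(a) By linearity, it suffices to expand a product $f(x)=\prod_kf_k(x_k)$. We expand the factors in the order $k=K,\dots,1$. In each term obtained so far, let $l$ be the earliest week for which an indicator has been selected, or $K+1$ if there is none. Substitute

$$f_k(x_k)=f_k(o(k,l))+\sum_{i\ne o(k,l)}\{f_k(i)-f_k(o(k,l))\}\delta_i(x_k)$$

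The final terms correspond to the basic records and have the stated coefficients. There are $m$ choices at each step, so there are $m^K$ basic records. Their indicators span a space of dimension $m^K$ and are therefore independent.

(b) By (4), the indicators of attainable records lie in the span. Conversely, let $r'$ be admissible and let $r$ be basic with $\langle\nu_r,1_{r'}\rangle\ne0$. By (a), it is enough to show that $r$ is attainable. Let $l_k$ and $o_k$ refer to $r$. The inner product factors over weeks, and since no factor vanishes:

(i) if $r'_k=*$, then $r_k=*$;

(ii) if $r'_k\ne*$ and $r_k\ne r'_k$, then $r'_k=o_k$.

We claim that every node $(k,r'_k)$ of $r'$, including the initial node, leads to $l_k$. We use backward induction. Let $k'$ be the next test date of $r'$, or $K+1$. Since $k'\in\Gamma(k,r'_k)$, we need only show that $k'\in S_{l_k}$.

By (i), $r$ has no test strictly between $k$ and $k'$. If $k'=K+1$ or $r$ has a test at $k'$, then $l_k=k'$ and we are done. Otherwise $l_{k'}=l_k$, and (ii) gives $r'_{k'}=o(k',l_k)$. By induction, this node leads to $l_k$, so $k'\in S_{l_k}$ by (5). This proves the claim.

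The two records share their initial node. Now let $r$ have a test at $k$, so that $r'$ has one too. If $r_k=r'_k$, the claim shows that $(k,r_k)$ leads to $l_k$. If not, (ii), the claim and (5) give $k\in S_{l_k}$, with the same conclusion. Hence $r$ is attainable.

The final assertion follows from (a), (b) and (4). □

When identification fails, an offending $\nu_r$ is an explicit perturbation that changes $\Psi$ and is invisible in the data.

Suppose that the target carries one of $D$ memory states from each week to the next. Then

$$\gamma_u(x)=\alpha^{\mathrm T}F_1(x_1)\cdots F_K(x_K)\beta\tag{7}$$

Here $\alpha$ is the initial distribution of the state and $\beta$ is a vector of ones. The matrix $F_k(i)$ holds the probabilities of each change of state jointly with the treatment $a(k)$, when the underlying result is $i$ and the covariates are those of $u$.

**Corollary 4.1**
Suppose LT holds.

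(a) Assumption I holds if and only if $r$ is attainable for $u$ whenever $g(u,r)>0$. In that case $\Psi$ is identified, with the nonnegative solution $w(u,r')=\sum_{r:\,r'\in\mathcal P(r)}g(u,r)$.

(b) If $\Psi$ is identified and all nonzero decision probabilities under $G_0$ are at least $\eta$, then (6) gives $|W|\le(3/\eta^2)^K$.

(c) Given the sets $\Gamma$ and a representation (7), solvability of (3) for the course $u$ can be decided in a number of arithmetic operations polynomial in $m$, $K$ and $D$.

*Proof*
(a) If the target's records are attainable, (4) gives both Assumption I and the stated solution. Conversely, suppose a node $(k_j,i_j)$ of a target record $r$ does not lead to $l=k_{j+1}$. Choose $x$ agreeing with $r$ and having $x_k=o(k,l)$ for $k_j<k<l$. Suppose an admissible record agreed with $x$ and contained the tests of $r$. Working backward from $l$ and using (5), all of its test dates between $k_j$ and $l$ would lie in $S_l$. Then $(k_j,i_j)$ would lead to $l$, a contradiction.

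(b) If $r$ has $s$ tests, then $|\langle\nu_r,\gamma_u\rangle|\le2^s$. Each $r$ in (6) is obtained by deleting tests from $r'$. Thus $|w|\le\sum_s\binom Ks2^s=3^K$, while $g_0(U,R)\ge\eta^{2K}$.

(c) All the sets $S_l$ can be found in $O(mK^3)$ operations. Basic records are the paths from $0$ to $K+1$ in the following graph. For $1\le k<l$ and each $i\ne o(k,l)$, there is an edge from $k$ to $l$ carrying the matrix

$$M=\{F_k(i)-F_k(o(k,l))\}\prod_{k<j<l}F_j(o(j,l))$$

with factors in increasing order of $j$. There is also one edge from $0$ to each $l$, for which the factor in braces is omitted. The coefficient $\langle\nu_r,\gamma_u\rangle$ is the product of the matrices along the path, multiplied by $\alpha^{\mathrm T}$ on the left and $\beta$ on the right.

Set $V_{K+1}=\beta\beta^{\mathrm T}$ and $V_k=\sum MV_lM^{\mathrm T}$, where the sum is over the edges leaving $k$. Then $\alpha^{\mathrm T}V_0\alpha$ is the sum of the squared coefficients of all basic records. Repeat the recursion using only edges whose node leads to $l$. This gives the sum over attainable basic records. By Theorem 4.1, (3) is solvable exactly when the two sums agree. □

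Part (a) restores the identification claim of [1] under LT, with different weights. In Example 1, they retain only the untested subjects.

### 4.3. When to start treatment

*Running example*: There are no covariates $Z$. Once treatment starts, it continues and testing stops, so there are $K+1$ courses. For an untreated subject, each result $i$ has one of two consequences. It may leave treatment optional and require a gap of at least $\kappa(i)<\infty$ weeks before the next test. Alternatively, it may force treatment to start at once, in which case we set $\kappa(i)=\infty$. All other decisions for untreated subjects have positive probability.

The target tests in weeks $t,2t,\dots$ and starts treatment at the first result in a set $B$ of low results. We assume $\emptyset\ne B\ne\Sigma$ and $K\ge2t$. Put

$$\kappa_{\rm normal}=\max_{i\notin B}\kappa(i),\qquad\kappa_{\rm low}=\max_{i\in B}\kappa(i)$$

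**Corollary 4.2**
In the running example, Assumption I holds if and only if $t\ge\kappa_{\rm normal}$. The mean $\Psi$ is identified if and only if

$$t\ge\min(\kappa_{\rm normal},\kappa_{\rm low})$$

If $\kappa_{\rm low}\le t<\kappa_{\rm normal}$, every solution of (3) takes some negative values.

*Proof*
If $t\ge\kappa_{\rm normal}$, the target's records are admissible, so Assumption I holds and $w=g$ solves (3).

Otherwise choose $i\notin B$ with $\kappa(i)>t$, and consider the course that starts treatment in week $2t$. For this course, $\gamma_u(x)=1(x_t\notin B)1(x_{2t}\in B)$. No admissible record has the result $i$ in week $t$ and a test in week $2t$, so Assumption I fails. A nonnegative solution could only use records whose indicators vanish wherever $\gamma_u$ does. These have tests in both weeks, so no such solution exists.

Suppose also that $\kappa(i')>t$ for some $i'\in B$. Let $\nu$ be the product of $\delta_i-\delta_{i'}$ in week $t$, $\delta_{i'}-\delta_i$ in week $2t$, and $\delta_i$ in all other weeks. It is orthogonal to the indicator of every admissible record, and $\langle\nu,\gamma_u\rangle=1$. Thus $\Psi$ is not identified.

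Finally, suppose $t\ge\kappa_{\rm low}$. For a start in a scheduled week $s$,

$$\gamma_u(x)=1(x_s\in B)\prod_{k=t,2t,\dots,s-t}\{1-1(x_k\in B)\}$$

For no start, $\gamma_u$ is the corresponding product over all scheduled weeks, and for other courses it is zero. Expanding the products gives signed sums of records in which all tests are scheduled and low. These records are admissible. □

In the example of Section 1, $\kappa_{\rm normal}=12$ and $\kappa_{\rm low}=1$. Testing every 4 weeks, or even every week, is therefore identified. This depends on low counts sometimes being left untreated. If counts below 200 always triggered treatment, we would have $\kappa_{\rm low}=\infty$, and no interval shorter than 12 weeks would be identified.

## 5. PRACTICES RESTRICTED BY ONE MORE DATE

We now weaken LT slightly.

*Two date (TD) assumption*: Whether a decision has probability zero under $G_0$ depends on the record so far only through the result of the most recent test and the dates of the two most recent tests.

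We consider a very simple setting. Results are binary, there are no covariates, and a single binary treatment decision is made at the end of follow-up. The target neither tests nor treats, so $\Psi=E[Y_0]$.

A *finite-state practice* is given by a deterministic finite automaton that reads the record week by week. Each state specifies the probability of testing in the next week and the probability of treating if follow-up ends there. These probabilities are $0$, $1/2$ or $1$. One automaton thus defines a practice for every $K$.

Under LT, this setting is easy. The record with no tests is basic, so Theorem 4.1 and Corollary 4.1(a) show that identification is equivalent to Assumption I. One can even decide whether it holds for all $K$. Indeed, the sequences $x$ that agree with some admissible untreated record form a regular language, and it is decidable whether a regular language contains every nonempty sequence.

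**Theorem 5.1**
In this setting, consider finite-state practices that satisfy TD and Assumption I for every $K$.

(a) Given such a practice and $K$ in unary, deciding whether $E[Y_0]$ is identified is PSPACE-complete.

(b) No algorithm decides, given such a practice, whether $E[Y_0]$ is identified for every $K$.

(c) There are such a practice and an integer $C$ with the following properties. The mean $E[Y_0]$ is identified for every $K$. However, if $K=C(h+3)$ with $h\ge1$, and $n\le2^{2^h}$, then every estimator satisfies

$$\sup_P\ \mathrm{pr}\{|\widehat\Psi-E[Y_0]|\ge1/14\}>1/3$$

Doubly exponential growth is the worst possible, since Theorem 3.1 supplies an unbiased weight bounded by $4^K2^{K2^{K-1}}$. Under LT, Corollary 4.1(b) gives the bound $12^K$.

The second date matters because a physician can store information in the timing of a test. Under LT, the next test erases that information. Under TD, it survives long enough to be combined with the new result and stored again.

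To summarize, identification under NDE is a matter of linear span, for which Assumption I is not a substitute. Under LT the span has an explicit basis. Under TD, no decidable condition on a finite-state practice characterizes identification at all lengths of follow-up. Our results are limited to finitely many test results and an unrestricted disease process; knowledge that some trajectories are impossible may identify more. In applications, the prohibitions must come from substantive knowledge, since a finite sample cannot distinguish zero probabilities from small ones. Finally, we make no claim that the weights (6) are efficient.

## APPENDIX A

For a set $\mathcal L$ of words over $\{0,1,*\}$, let $\mathcal L_N$ consist of its words of length $N$. We say that $\mathcal L_N$ *covers* if every $x\in\{0,1\}^N$ agrees with one of its words. We say that it *spans* if the constant 1 is a linear combination of the $1_r$, $r\in\mathcal L_N$.

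**Lemma A.1**
Let $\mathcal L$ be accepted by a deterministic automaton with $Q$ states, and suppose that $\mathcal L_N$ covers for every $N\ge1$. One can construct, in time polynomial in $Q$, a finite-state practice that satisfies TD and Assumption I for all $K$ and has the following properties. If $K=N(Q+1)$, then $E[Y_0]$ is identified if and only if $\mathcal L_N$ spans. For all other $K$, it is identified.

*Proof*
Number the states $1,\dots,Q$. Divide follow-up into cycles, each consisting of one data week followed by $Q$ marker weeks. Test in the data week with probability $1/2$, and feed the resulting symbol to the automaton. If the new state is $q$, test in the $q$th marker week and in no other marker week of that cycle. Marker results are ignored. If follow-up ends at the end of a cycle in a rejecting state, treat. Otherwise, treat with probability $1/2$.

The date of a marker test encodes the state. At most one data test comes before the next marker test, so the last two dates and the last result determine all decision probabilities in a given week. Hence TD holds.

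Let $K=N(Q+1)$. The admissible untreated records are those whose data weeks spell a word of $\mathcal L_N$, with the corresponding marker dates and arbitrary marker results. Assumption I follows from covering. If $\mathcal L_N$ spans, summing over marker results solves (3). Conversely, take a solution of (3) and set all marker coordinates of $x$ to 0. This shows that $\mathcal L_N$ spans.

For other $K$, the admissible untreated records with no data tests have indicators summing to 1. This gives both Assumption I and identification. □

**Lemma A.2**
Suppose every word of $\mathcal L_N$ has at most one star. Form a graph on $\{0,1\}^N$ whose edges are the starred words, and mark the vertices given by the unstarred words. Then $\mathcal L_N$ spans if and only if every component without a marked vertex has equally many vertices of even and odd parity.

*Proof*
A function $\nu$ is orthogonal to all the $1_r$ exactly when it vanishes at marked vertices and takes opposite values at the ends of each edge. It is then zero on components with a marked vertex. On each other component, it is an arbitrary multiple of $(-1)^{x_1+\dots+x_N}$. The constant 1 is in the span exactly when all such functions sum to zero. □

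*Proof of Theorem 5.1(a) and (b)*
We reduce deterministic computation to undirected connectivity, an idea that goes back to Lewis and Papadimitriou [9]. See [10] for related hardness results on subgraphs of the cube.

Take a deterministic Turing machine. Code a configuration on $h$ tape cells with $b$ bits per cell, recording the tape symbol and, where the head is present, the state. One step of the machine is a map $F$ in which each cell is updated from itself and its neighbours. We extend this local rule arbitrarily to invalid codes, and let it fix halted configurations. Certain configurations, specified below and recognizable by a finite automaton, are called *good*.

Consider bit strings $y=(p,v^0,v^1)$, where $p$ is one bit and $v^0,v^1\in\{0,1\}^{bh}$ are written with their cells interleaved. Call $y$ *terminal* if $v^p$ is good. Every other $y$ has a successor. If $v^{1-p}\ne F(v^p)$, the successor is obtained by flipping the first bit of $v^{1-p}$ that differs from $F(v^p)$. Otherwise it is obtained by flipping $p$. Let $H$ be the undirected graph joining each nonterminal string to its successor.

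Let $y_0=(0,v,v)$, where $v$ is the initial configuration. Along the orbit of $y_0$, the track $v^p$ runs through $v,F(v),F^2(v),\dots$. The orbits of the two ends of an edge either both reach a terminal string or both fail to do so. Hence the component of $y_0$ contains a terminal string if and only if the machine reaches a good configuration.

Each edge of $H$ is a word with one star. These words form a regular language, uniformly in $h$. For each filling of the star, an automaton can evaluate $F$ from a window of three cells and check that the string is nonterminal and that the starred bit is the one flipped.

Let $\mathcal L$ consist of:

1. the word $0$, and the words $0{*}y$ for all binary strings $y$;
2. the words $00e$, where $e$ is an edge of $H$;
3. the words $00y$, where $y$ is terminal;
4. the word ${*}0y_0$;
5. all unstarred words beginning with 1, except $10y_0$.

This language is regular, and it covers at every length by items 1, 4 and 5. We apply Lemma A.2. The vertices in item 5 are isolated and marked. Each component of $H$ gives a component made up of the pairs $00y,01y$, which has equal parity counts. The sole exception is the component of $y_0$, which acquires the extra vertex $10y_0$.

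Thus, at the length $N=3+2bh$ of $10y_0$, the set $\mathcal L_N$ spans if and only if the machine reaches a good configuration. At lengths with no word of type 4, the indicators from items 1 and 5 sum to 1.

For (a), fix a deterministic machine that stays within the cells of its input and accepts a PSPACE-complete language. Such a machine is obtained by padding [11]. Let $v$ code the input, and call accepting configurations good. The automaton for $\mathcal L$ has size polynomial in the input length, so Lemma A.1 gives hardness.

For membership in PSPACE, note that (3) has $2^K$ equations and at most $3^K$ unknowns, with entries computable in polynomial time. Solvability of a rational linear system can be decided in space polylogarithmic in its size [12]. Recomputing entries as they are needed therefore uses polynomial space.

For (b), take any machine started on a blank one-sided tape. By adding a step counter, we may assume that it either halts or visits every cell. Include item 4, and the exception in item 5, for the blank initial configuration of every length $h\ge1$. Call a configuration good if the head is on its last cell.

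If the machine never halts, it reaches cell $h$ for every $h$, so $E[Y_0]$ is identified for every $K$. If it halts, identification fails at $K=(3+2bh)(Q+1)$ for all large $h$. An algorithm as in (b) would therefore solve the halting problem. □

*Proof of Theorem 5.1(c)*
The seven words

$${*}{*}0,\quad 10{*},\quad {*}01,\quad 0{*}1,\quad 01{*},\quad 110,\quad 111\tag{A1}$$

cover $\{0,1\}^3$. The functions orthogonal to their indicators are the multiples of $\phi$, where

$$\phi(000)=2,\quad\phi(100)=\phi(010)=\phi(001)=-1,\quad\phi(101)=\phi(011)=1,\quad\phi(110)=\phi(111)=0$$

Note that $\sum\phi=1$ and $\sum|\phi|=7$. Complementing the first bit gives a second list of seven words and a function $\phi'$, with $\phi'(100)=2$ and $\phi'(000)=-1$.

Let $y_0,\dots,y_J$, with $J=2^h-1$, be the reflected Gray code on $\{0,1\}^h$. It starts at $0^h$, visits every string once, and ends at $0^{h-1}1$. For even $j$, the next string is obtained by flipping the first bit of $y_j$. For odd $j$, it is obtained by flipping the bit after the first 1. The parity of $y_j$ is that of $j$.

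For $N\le3$, let $\mathcal L_N$ contain all unstarred words. For $N=h+3$, let it consist of:

1. each word of (A1) followed by a string of even parity, and each word of the second list followed by a string of odd parity;
2. the edge from $y_j$ to $y_{j+1}$, preceded by $100$ for even $j$ and by $000$ for odd $j$;
3. the word $000y_J$.

The words in item 2 are exactly those of the forms $100{*}y$ and $000\,0^a1{*}y$, with $a\ge0$ and $y$ binary. Hence $\mathcal L$ is regular. It covers by item 1. Apply Lemma A.1 and put $C=Q+1$.

Let $\nu$ be orthogonal to the words in items 1 and 2. By item 1, $\nu(\cdot,y_j)$ equals $\lambda_j\phi$ for even $j$ and $\lambda_j\phi'$ for odd $j$. Item 2 gives $-\lambda_j+2\lambda_{j+1}=0$, so $\lambda_j=2^{-j}\lambda_0$. Orthogonality to item 3 would force $\lambda_J=0$, and hence $\nu=0$. Thus $\mathcal L_N$ spans, and $E[Y_0]$ is identified for every $K$.

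Now take the function $\nu$ with $\lambda_0=1$. Its norm is $\|\nu\|=\sum_x|\nu(x)|=7\sum_j\lambda_j\ge7$. Define two laws $P_+$ and $P_-$ as follows. Under both, the vector $X$ of results in data weeks has distribution $|\nu|/\|\nu\|$, all marker results are 0, and the outcome under treatment is 0. Under $P_\pm$, let $Y_0=1\{\pm\nu(X)>0\}$. The two values of $E[Y_0]$ differ by $\sum_x\nu(x)/\|\nu\|=1/7$.

By (1), the observed laws agree except among untreated subjects whose data weeks spell $000y_J$. Their total variation distance is at most

$$|\nu(000y_J)|/\|\nu\|\le 2^{-J}/7=(2/7)\,2^{-2^h}$$

For $n\le2^{2^h}$ subjects, the distance is at most $2/7$. Every test between $P_+$ and $P_-$ therefore has error probability at least $5/14$ under one of them. Apply this to the test that selects the law whose mean is nearer to $\widehat\Psi$. Whenever that test errs, $|\widehat\Psi-E[Y_0]|\ge1/14$. Since $5/14>1/3$, the result follows. □
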